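\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Bayes}{\varepsilon_{\mathrm{Bayes}}}
\newcommand{\dN}{d_{\mathrm{N}}}
\newcommand{\dDS}{d_{\mathrm{DS}}}
\newcommand{\hR}{\widehat{R}_n}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dif}{\mathrm{d}}

\title{Benchmarking Without Learning: The Natarajan Dimension Characterizes Bayes-Error Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes error rate (BER) is commonly bounded by the test error of a trained model, so that a good bound requires a good classifier. We show that it does not. For a model class of Natarajan dimension $d$ and any data distribution, the \emph{training} error of every model on $n$ samples, increased by $\mathcal{O}(\sqrt{d/n})$, bounds the BER from above with high probability. The constant does not depend on the number of classes, and the models need not generalize. When the class can approach the BER, its smallest training error estimates the BER at the minimax rate, up to a factor $\sqrt{\log d}$. Hence the BER is uniformly estimable exactly when the Natarajan dimension is finite, a condition known to be insufficient for learning. In particular, there is a class whose BER is estimable at rate $n^{-1/2}$ although every learner has worst-case excess error at least $1/2$ at every sample size. We also bound this advantage for finitely many classes, and we prove that on countable feature spaces the rates for individual distributions are either parametric or arbitrarily slow.
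\end{abstract}

\section{Introduction}
\label{sec:intro}

The Bayes error rate (BER) is the benchmark against which all classifiers are measured. Let the feature $X\in\cX$ and the label $Y\in\cY$ have joint distribution $P$, where $\cY$ is finite or countable, and let $\eta(y|x)$ be the posterior. The BER is
\begin{equation}
\Bayes=1-\EE\Big[\max_{y\in\cY}\eta(y|X)\Big].
\end{equation}
Since $P$ is rarely known, this number must be inferred from samples.

Tavasoli Naeini et al.~\cite{bolt} proposed to do so through a learning model. The population risk of their BOLT loss lies above the BER for every model. Minimizing it over a sufficiently expressive class gives the BER for two classes, and at most twice the BER for more. The resulting bound is a test risk, so it is small only after training has produced a model that generalizes. This leaves open the question behind the program of ``learning to benchmark''~\cite{noshad}: for which model classes can the BER be determined from data, and must one be able to learn a good classifier in order to determine it? This work answers both parts for distribution-free classification with any number of classes.

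\subsection{Contributions}
Our results are as follows.
\begin{enumerate}
\item We prove that training error is a universal upper bound on the BER, up to a slack $C\sqrt{d/n}$, where $d$ is the Natarajan dimension of the model class (Theorem~\ref{thm:bound}). There is no logarithmic factor and no dependence on the number of classes. The bound holds even when training and test errors are far apart.
\item We determine the minimax rate of BER estimation for every class, up to a factor $\sqrt{\log d}$ that cannot be removed in terms of $d$ alone (Theorem~\ref{thm:minimax}). On countable feature spaces we also characterize the classes for which the rate $n^{-1/2}$ holds for each individual distribution. All other classes have arbitrarily slow rates (Theorem~\ref{thm:individual}).
\item We deduce that the BER can be estimable at the parametric rate for a class that cannot be learned at all (Corollary~\ref{cor:separation}).
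\item We study this advantage for $m<\infty$ classes. The dimension governing learning exceeds the Natarajan dimension by a factor of at most $\mathcal{O}(\log\log m)$, improving the classical $\mathcal{O}(\log m)$ (Theorem~\ref{thm:loglog}). Under a known feature distribution, an explicit and efficient estimator saves a factor of order $\log m$ at fixed accuracy (Theorem~\ref{thm:explicit}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:bound} presents the universal bound, and Section~\ref{sec:rates} the optimal rates. Section~\ref{sec:versus} compares estimation with learning, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $[a]_+=\max\{a,0\}$ and $m=|\cY|\le\infty$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants. A classifier $h$ has error $R(h)=\Pr\{h(X)\ne Y\}$, and its training error on $n$ i.i.d.\ samples is $\hR(h)$. For a nonempty class $\cH$, we set $\hR(\cH)=\min_{h\in\cH}\hR(h)$. As usual this minimum is assumed measurable, which is automatic if $\cH$ or $\cX$ is countable.

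\section{Related Work}
\label{sec:related}

\subsection{Estimating Bayes Error}
Without assumptions, every BER estimator can converge arbitrarily slowly~\cite{antos}. The nearest-neighbor bound~\cite{cover}, the generalized Henze--Penrose bound~\cite{sekeh} and the multiclass BOLT bound~\cite{bolt} locate the BER within a factor of two. Consistent estimators with rates have been given under smoothness of the densities~\cite{noshad} or with access to soft labels~\cite{ishida}. Here we assume only that some model class can approach the BER. The features and the label noise are otherwise arbitrary.

The closest work in purpose is that of Kong and Valiant~\cite{kong}. They estimate the optimal error in a logistic model with Gaussian features from polynomially fewer samples than learning requires. In the other direction, Blais et al.~\cite{blais} show that distribution-free testing is nearly as costly as learning for many binary classes. Our lower bound uses the method of two priors developed for nonsmooth functionals~\cite{lepski,cai,jiao}. Its rate is the one found by Jiao et al.~\cite{jiao} for the $L_1$ distance, and we include a short proof covering all sample sizes.

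\subsection{Dimensions of Multiclass Models}
The Natarajan dimension $\dN$~\cite{natarajan} characterizes learnability when $m$ is finite, with bounds that lose a factor $\log m$~\cite{bendavid}. With many classes, uniform convergence can fail even when $\dN=1$~\cite{dsbs}. Brukhim et al.~\cite{brukhim} proved that learnability is instead characterized by the dimension $\dDS$ of Daniely and Shalev-Shwartz~\cite{ds}, and they constructed an unlearnable class with $\dN=1$. Recent work shows that the optimal excess error is of order $\sqrt{\dN/n}+\dDS/n$, up to logarithms~\cite{cohen,pabbaraju,li}. The two existing routes from a model class to the BER, uniform convergence and learning followed by testing, therefore both require $\dDS<\infty$. We show that BER estimation does not.

Our proofs build on several known ideas. Tracking the number of shattered sets comes from the disambiguation of partial concept classes by Alon et al.~\cite{alon}. We weight this count by the posterior. Chaining with a change of measure appears in~\cite{audibert}. We add a deletion step, because our classes need not have small covers. The game used for individual rates is due to Bousquet et al.~\cite{bousquet}, in the multiclass form of Kalavasis et al.~\cite{kalavasis}.

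\section{Universal Bound from Training Error}
\label{sec:bound}

\subsection{Preliminaries}
\begin{definition}[Natarajan Dimension~\cite{natarajan}]
A \emph{box} of size $k$ consists of $k$ distinct points, each with an unordered pair of distinct labels from $\cY$. A class \emph{contains} the box if each of the $2^k$ ways of choosing one label per point is realized by one of its members. The Natarajan dimension $\dN$ is the supremum of the sizes of the boxes contained in the class.
\end{definition}

\begin{definition}[Minimax Risks]
A distribution is \emph{well specified} for $\cH$ if $\inf_{h\in\cH}R(h)=\Bayes$. The minimax risks of estimation and of learning are
\begin{equation}
E_n(\cH)=\inf_{T}\sup_{P}\EE\,|T-\Bayes|,
\qquad
L_n(\cH)=\inf_{\hat h}\sup_{P}\EE\big[R(\hat h)-\Bayes\big].
\end{equation}
The suprema are over well-specified $P$. The estimator $T$ and the classifier $\hat h$ are arbitrary, possibly randomized, functions of $n$ samples.
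\end{definition}

\subsection{The Bound}
In the next theorem, classifiers may also output a symbol $\star\notin\cY$. It always counts as an error and is not allowed in boxes.

\begin{theorem}[Training-error bound on the BER]
\label{thm:bound}
There is an absolute constant $C$ with the following property. Let $\cH$ have Natarajan dimension at most $d$, where $d\ge1$. For every distribution $P$ and every $n$,
\begin{equation}
\label{eq:mean}
\Bayes-C\sqrt{d/n}\;\le\;\EE\,\hR(\cH)\;\le\;\inf_{h\in\cH}R(h).
\end{equation}
Moreover, for every $t\ge0$, with probability at least $1-e^{-t}$,
\begin{equation}
\label{eq:tail}
\Bayes\le\hR(h)+C\sqrt{\frac dn}+\sqrt{\frac{t}{2n}}
\qquad\text{for all }h\in\cH.
\end{equation}
\end{theorem}

\begin{proof}[Sketch of the Proof]
Fix the features and consider the model that agrees with the most labels. We do not try to predict this model. We only construct, at each point, a set of labels that usually contains the observed label whenever the model agrees with it. Small Natarajan dimension lets us do this by revealing a few labels, and it forces each set to have posterior mass little more than that of a single label. We repeat the construction at all scales and chain the results. When two successive scales disagree on too large a region, the model must be wrong on most of that region, and we delete it. The full proof is in Appendix~\ref{app:bound}.
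\end{proof}

Inequality~\eqref{eq:tail} says nothing about the test error of $h$. A model may fit the sample and fail on new data. Its training error still certifies that \emph{some} classifier does well.

\begin{remark}[Score models and BOLT]
Suppose $h_\theta(x)$ maximizes a score $s_\theta(x,y)$ over $y$, with ties broken in a fixed order. A box then gives a shattered set for the binary functions that report, on input $(x,a,b)$, whether $a$ beats $b$. So $d$ can be taken to be the VC dimension of these pairwise comparisons, however many labels there are. For endpoint-valued scores, the BOLT loss dominates the $0$-$1$ loss of the induced classifier~\cite{bolt}. Hence \eqref{eq:tail} also holds with the BOLT training risk in place of $\hR(h)$, where $d$ refers to the induced classifiers. No held-out data are needed.
\end{remark}

\section{Optimal Rates of Bayes-Error Estimation}
\label{sec:rates}

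\subsection{Minimax Rate}
For a well-specified distribution, the two sides of \eqref{eq:mean} differ by $C\sqrt{d/n}$. The smallest training error is then an estimator of the BER, and no estimator is much better.

\begin{theorem}[Characterization of BER estimation]
\label{thm:minimax}
For every class $\cH$ with $1\le d=\dN<\infty$ and every $n$,
\begin{equation}
c\min\left\{1,\sqrt{\frac{d}{n\log(2d)}}\right\}
\;\le\;E_n(\cH)\;\le\;C\sqrt{\frac dn},
\end{equation}
and $\hR(\cH)$ attains the upper bound. If $\dN=\infty$, then $E_n(\cH)\ge c$ for all $n$. Thus $E_n(\cH)\to0$ if and only if $\dN<\infty$.
\end{theorem}

\begin{proof}
Changing one sample changes $\hR(\cH)$ by at most $1/n$, so its variance is $\mathcal{O}(1/n)$. With \eqref{eq:mean}, this proves the upper bound. The lower bounds are proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[The logarithmic gap]
Both ends occur. For the class of all binary labelings of $d$ points, BER estimation amounts to estimating an $L_1$ distance, where the logarithm is gained for $d\le n\le d^{\mathcal{O}(1)}$~\cite{jiao}. For parities on $\{0,1\}^d$ it is not gained. Take uniform features, and compare pure noise with a random parity observed at correlation $\rho$. The $\chi^2$ divergence between the two sample distributions is at most $2^{-d}(1+\rho^2)^n$, while the BERs differ by $\rho/2$. The choice $\rho^2=\min\{1,d/(10n)\}$ gives $E_n\ge c\min\{1,\sqrt{d/n}\}$.
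\end{remark}

\subsection{Rates for Individual Distributions}
We next fix the distribution and let $n$ grow. This is the setting of the slow-rate theorem of Antos et al.~\cite{antos}.

\begin{definition}[Natarajan--Littlestone Tree~\cite{kalavasis}]
An infinite Natarajan--Littlestone (NL) tree for $\cH$ is a rooted tree in which each node at level $k=1,2,\ldots$ carries a box of size $k$ and has one child for each of the $2^k$ labelings of that box. Along every finite path from the root, some $h\in\cH$ must realize all the selected labelings.
\end{definition}

\begin{theorem}[Parametric or arbitrarily slow]
\label{thm:individual}
Let $\cX$ be countable.
\begin{enumerate}
\item If $\cH$ has no infinite NL tree, there are estimators $T_n$ such that every well-specified $P$ satisfies $\EE|T_n-\Bayes|\le C_P/\sqrt n$ for all $n$, with $C_P<\infty$.
\item If $\cH$ has an infinite NL tree, then for all estimators $T_n$ and every positive sequence $r_n\to0$, some well-specified $P$ satisfies $\EE|T_n-\Bayes|\ge r_n$ for infinitely many $n$.
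\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:individual}.
\end{proof}

\section{Benchmarking Versus Learning}
\label{sec:versus}

\subsection{Estimable but Unlearnable Classes}
\begin{definition}[DS Dimension~\cite{ds}]
A nonempty finite set $Q\subseteq\cY^D$ is a \emph{pseudo-cube} if, for every $h\in Q$ and $i\in[D]$, some member of $Q$ differs from $h$ exactly in coordinate $i$. The dimension $\dDS$ is the supremum of those $D$ for which the restriction of $\cH$ to some $D$ points contains a pseudo-cube.
\end{definition}

We use the following theorem of Brukhim et al.~\cite{brukhim}: there is a class on countable $\cX$ and $\cY$ with $\dN=1$ and $\dDS=\infty$.

\begin{corollary}[Benchmarking without learning]
\label{cor:separation}
There is a class $\cH$ such that, for every $n$,
\begin{equation}
E_n(\cH)\le\frac{C}{\sqrt n}\qquad\text{and}\qquad L_n(\cH)\ge\frac12 .
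\end{equation}
\end{corollary}

\begin{proof}
Take the class above. The first inequality is Theorem~\ref{thm:minimax}. For the second, let $X$ be uniform on the $D$ points of a pseudo-cube, and let a uniformly random member of the pseudo-cube supply noiseless labels. Then $\Bayes=0$. Given the labels of all other points, the label of an unseen point is uniform on at least two values. Hence $L_n\ge\frac12(1-1/D)^n$, and $D$ is arbitrary.
\end{proof}

\subsection{Finitely Many Classes}
For finite $m$ the advantage is limited, and by much more than the classical bound $\dDS=\mathcal{O}(\dN\log m)$ suggests. A doubly logarithmic bound of a similar form is known in commutative algebra, for the regularity of certain monomial ideals~\cite{ckv}.

\begin{theorem}[Size of the distribution-free gap]
\label{thm:loglog}
Every class with $2\le m<\infty$ labels satisfies
\begin{equation}
\dDS\le 8\,\dN\,(1+\log_2\log_2m).
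\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:loglog}.
\end{proof}

For finite $m$, the excess error $\sqrt{\dN/n}+\dDS/n$ is attainable up to factors polylogarithmic in $n$~\cite{li}. By Theorems~\ref{thm:minimax} and~\ref{thm:loglog}, learning therefore needs at most $\mathcal{O}(\log\log m)$ times as many samples as BER estimation, up to factors polylogarithmic in the sample size.

\subsection{An Explicit Example with Known Features}
If the feature distribution is known, the advantage can be much larger, and the estimator can be efficient. Let $q$ be prime and $\cX=\cY=\mathbb{F}_q^D$, so that $m=q^D$. Let $X$ be uniform, and let $\cH$ consist of the maps $x\mapsto Mx$ with $M$ symmetric. Two correctly labeled samples satisfy $\langle x,y'\rangle=\langle y,x'\rangle$. We use this identity as a randomized check, in the manner of Freivalds~\cite{freivalds}. From $2n$ samples, define
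\begin{equation}
S_j=\frac1n\sum_{i=n+1}^{2n}\ind{\langle X_i,Y_j\rangle=\langle Y_i,X_j\rangle},
\qquad
T=1-\max_{j\in[n]}S_j .
\end{equation}

\begin{theorem}[Symmetric linear models]
\label{thm:explicit}
If $q\ge n^2$, then $\EE|T-\Bayes|\le C\sqrt{\log(2n)/n}$ for every $D$ and every well-specified distribution with uniform features. In contrast, every learner that uses fewer than $D$ samples has expected error at least $1-2/q$ on some such distribution with $\Bayes=0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

At a fixed accuracy, $n$ and $q$ are constants. The BER is then obtained from a constant number of samples, whereas learning needs $\log_qm$ samples.

\section{Conclusions}
\label{sec:conclusion}
Estimating the BER and attaining it are governed by different dimensions of a model class. The Natarajan dimension does not characterize multiclass learning, but it does characterize BER estimation, and the smallest training error is a nearly minimax estimator. Any trained model gives a valid bound, although finding the smallest training error may be computationally hard. We have not determined the exact size of the distribution-free advantage for $m$ classes: it is unbounded as $m$ grows, and at most of order $\log\log m$ in the sense of Theorem~\ref{thm:loglog}. Extending the results to regression losses is also open.

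\appendices

\section{Proof of Theorem~\ref{thm:bound}}
\label{app:bound}
The right inequality in \eqref{eq:mean} follows from $\hR(\cH)\le\hR(h)$. Given the left one, \eqref{eq:tail} follows from the bounded-differences inequality applied to $\hR(\cH)$. We prove the left one, assuming $n>d$ since it is otherwise trivial.

Condition on the features. The labels $Y_i$ are independent with distributions $\eta_i=\eta(\cdot|X_i)$. The vectors $(h(X_i))_{i\in[n]}$ with $h\in\cH$ form a class $G$ on $[n]$ of Natarajan dimension at most $d$. For $V\subseteq[n]$, put $\beta(V)=\sum_{i\in V}\max_y\eta_i(y)$. Let $h^\star\in G$ agree with the largest number of labels, and let $A=\{i:h^\star_i=Y_i\}$. It suffices to prove that
\begin{equation}
\label{eq:goal}
\EE|A|\le\beta([n])+C\sqrt{dn},
\end{equation}
because averaging $\beta([n])$ over the features gives $n(1-\Bayes)$.

We need an elementary fact. Let $\nu$ be a distribution on $\cY$, let $g$ be a most probable element of $K\subseteq\cY$, and put $\rho=\nu(K\setminus\{g\})$. Every $a\in K$ has $\nu(K\setminus\{a\})\ge\rho$, so
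\begin{equation}
\label{eq:rho}
\rho^2\le\sum_{a,b\in K,\ a\ne b}\nu(a)\nu(b).
\end{equation}

\subsection{Weighted Boxes}
Fix a scale $j\ge1$, and set $\delta_j=2^{-j}$ and $p=d/(\delta_j^2n)$. Give a box with points $I\subseteq[n]$ and pairs $\{a_i,b_i\}$ the weight $\prod_{i\in I}2p\,\eta_i(a_i)\eta_i(b_i)$. For $G'\subseteq G$, let $s(G')$ be the total weight of the boxes that $G'$ contains. A nonempty class contains the empty box, so
\begin{equation}
\label{eq:strength}
1\le s(G')\le\sum_{k\le d}\frac{(np)^k}{k!}\le(e\,4^j)^d
\qquad\text{for }G'\ne\emptyset .
\end{equation}
For nonempty $G'$, let $G'_{i,y}=\{h\in G':h_i=y\}$ and
\begin{equation}
K_i=\{y\in\cY:\ s(G'_{i,y})>\tfrac34s(G')\}.
\end{equation}
Let $g(i)$ be a most probable element of $K_i$ under $\eta_i$, or a fixed label if $K_i$ is empty. Put $K_i^-=K_i\setminus\{g(i)\}$.

\begin{lemma}
\label{lem:single}
For every nonempty $G'\subseteq G$, we have $\sum_i\eta_i(K_i^-)\le2\delta_jn$.
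\end{lemma}

\begin{proof}
Let $a\ne b$ lie in $K_i$. The boxes contained in both $G'_{i,a}$ and $G'_{i,b}$ have total weight more than $s(G')/2$. None of them uses the point $i$. Adding $i$ with the pair $\{a,b\}$ turns each into a box contained in $G'$, and multiplies its weight by $2p\,\eta_i(a)\eta_i(b)$. Each box contained in $G'$ arises in at most $d$ ways. Summing over ordered pairs, we get
\[
\frac{s(G')}{2}\,p\sum_i\sum_{a,b\in K_i,\ a\ne b}\eta_i(a)\eta_i(b)\le d\,s(G').
\]
By \eqref{eq:rho}, $\sum_i\eta_i(K_i^-)^2\le2d/p=2\delta_j^2n$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Revealing Labels}
At each scale $j$, run the following procedure, starting from $G'=G$. While more than $\delta_jn$ indices $i\in A$ have $Y_i\notin K_i$, choose one of them uniformly at random, record $(i,Y_i)$, replace $G'$ by $G'_{i,Y_i}$, and recompute the sets $K_i$.

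The class $G'$ always contains $h^\star$, and each step multiplies $s(G')$ by at most $3/4$. By \eqref{eq:strength}, there are at most $d\log(e4^j)/\log(4/3)\le9dj$ steps. Let $g_j$ and $K^-_{j,i}$ denote the final values of $g$ and $K_i^-$. Let $\omega_j$ be the list of records made at scales $1,\ldots,j$. It determines these final values at all of those scales. Put $b_j=26dj^3$.

\begin{lemma}
\label{lem:change}
Let functions $\phi_i:\cY\to[-1,1]$ and a number $\lambda\in(0,1]$ be determined by $\omega_j$. Define
\[
W=\sum_i\Big(\phi_i(Y_i)-\sum_y\eta_i(y)\phi_i(y)\Big),
\qquad
v=\sum_i\sum_y\eta_i(y)\phi_i(y)^2 .
\]
Then $W\le\lambda v+Z/\lambda$ for a random variable $Z\ge0$ with $\EE Z\le b_j$.
\end{lemma}

\begin{proof}
Fix a possible value $\omega$ of $\omega_j$, with $r_l$ records at scale $l$. Given the labels, its probability is at most $\prod_{l\le j}(\delta_ln)^{-r_l}$, and it is zero unless the labels match those recorded in $\omega$.

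Keep $\phi_i$ and $\lambda$ at the values given by $\omega$, and condition only on this match. The unrecorded labels remain independent with distributions $\eta_i$. Since $e^z\le1+z+z^2$ for $|z|\le1$, each unrecorded index contributes a factor at most $1$ to the expectation of $e^{\lambda W-\lambda^2v}$. Each of the at most $9dj^2$ recorded indices contributes at most $e^2$.

Now sum over $\omega$. For fixed recorded indices, the probabilities of a match sum to at most $1$ over the recorded labels. There are at most $n^{r_l}$ index sequences at scale $l$. Therefore
\[
\EE\,e^{\lambda W-\lambda^2v}\le e^{18dj^2}\prod_{l\le j}\sum_{r\le9dl}2^{lr}\le e^{25dj^3}.
\]
By Jensen's inequality, $Z=[\lambda W-\lambda^2v]_+$ has mean at most $\log(1+e^{25dj^3})\le b_j$.
\end{proof}

Let $e_j$ count the indices $i\in A$ with $Y_i\ne g_j(i)$. By the stopping rule, $e_j\le\delta_jn+|\{i:Y_i\in K^-_{j,i}\}|$. Apply Lemma~\ref{lem:change} with $\lambda=1$ and $\phi_i$ the indicator of $K^-_{j,i}$. With Lemma~\ref{lem:single}, this gives
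\begin{equation}
\label{eq:errors}
e_j\le5\delta_jn+Z_j,\qquad Z_j\ge0,\qquad\EE Z_j\le b_j .
\end{equation}

\subsection{Chaining with Deletion}
Let $J=\lceil\frac12\log_2(n/d)\rceil$ and $V_1=[n]$. For $j=2,\ldots,J$, put
\[
\Delta_j=\{i\in V_{j-1}:g_j(i)\ne g_{j-1}(i)\},
\qquad
V_j=\begin{cases}
V_{j-1}\setminus\Delta_j,&\beta(\Delta_j)>30\delta_jn,\\
V_{j-1},&\text{otherwise}.
\end{cases}
\]
These sets are determined by $\omega_j$. At an index of $A\cap\Delta_j$, at least one of $g_j$ and $g_{j-1}$ differs from the label. So \eqref{eq:errors} gives
\begin{equation}
\label{eq:small}
|A\cap\Delta_j|\le15\delta_jn+Z_j+Z_{j-1}.
\end{equation}
Define
\[
M_j=\sum_{i\in V_j}\big(\ind{Y_i=g_j(i)}-\eta_i(g_j(i))\big).
\]
The increment $M_j-M_{j-1}$ has the form $W$ of Lemma~\ref{lem:change}. The functions $\phi_i$ vanish for $i\notin\Delta_j$, and $v\le2\beta(\Delta_j)$. We apply the lemma with $\lambda=1/4$ if $\Delta_j$ is deleted, and with $\lambda=\lambda_j:=\min\{1,\sqrt{b_j/(\delta_jn)}\}$ otherwise. Call the resulting variable $Z_j'$.

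If $\Delta_j$ is deleted, then $M_j-M_{j-1}\le\beta(\Delta_j)/2+4Z_j'$. Also, \eqref{eq:small} gives $|A\cap\Delta_j|\le\beta(\Delta_j)/2+Z_j+Z_{j-1}$. If it is not deleted, then $M_j-M_{j-1}\le60\lambda_j\delta_jn+Z_j'/\lambda_j$. In both cases,
\begin{equation}
\label{eq:step}
M_j-M_{j-1}+|A\cap(V_{j-1}\setminus V_j)|\le\beta(V_{j-1}\setminus V_j)+\xi_j,
\end{equation}
where
\[
\xi_j=60\lambda_j\delta_jn+(4+1/\lambda_j)Z_j'+Z_j+Z_{j-1},
\qquad
\EE\xi_j\le C\big(\sqrt{b_j\delta_jn}+b_j\big).
\]
For $M_1$ we have $v\le n$, so Lemma~\ref{lem:change} with $\lambda=\lambda_1$ gives $\EE M_1\le C(\sqrt{b_1\delta_1n}+b_1)$. Finally,
\[
|A\cap V_J|\le e_J+M_J+\beta(V_J).
\]
Adding \eqref{eq:step} over $j=2,\ldots,J$ and using \eqref{eq:errors}, we obtain
\[
\EE|A|\le\beta([n])+5\delta_Jn+C\sum_{j\le J}\big(\sqrt{dn\,j^32^{-j}}+dj^3\big).
\]
Here $\delta_Jn\le\sqrt{dn}$, the series $\sum_j\sqrt{j^32^{-j}}$ converges, and $dJ^4\le Cd\,2^J\le2C\sqrt{dn}$. This proves \eqref{eq:goal}.
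\hfill\qedsymbol

\section{Proof of the Lower Bounds in Theorem~\ref{thm:minimax}}
\label{app:lower}
Let $\cH$ contain a box with points $x_i$ and pairs $\{a_i,b_i\}$, $i\in[d]$. Every distribution supported on these $2d$ labeled points is well specified. Using one point, with label probabilities $1/2$ and $1/2-1/(10\sqrt n)$ for $a_1$, Le Cam's two-point method gives $E_n\ge c/\sqrt n$. We may therefore assume that $d$ exceeds a large absolute constant. The case $\dN=\infty$ follows by letting $d\to\infty$.

\emph{The distributions.} Set $\kappa^2=1/(2\log d)$, $s^2=\max\{\kappa^2,n/d\}$ and $r=\kappa/s\le1$. For $t\in\mathbb{R}^d$, give $(x_i,a_i)$ the intensity $(s+\kappa t_i)^2$ and $(x_i,b_i)$ the intensity $(s-\kappa t_i)^2$. Their total is $\Lambda=2ds^2+2\kappa^2\sum_it_i^2$. Dividing by $\Lambda$ gives a distribution $P_t$ with
\begin{equation}
\label{eq:berlower}
\Bayes=\frac1\Lambda\sum_i(s-\kappa|t_i|)^2
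=\frac12-r\,\frac{d^{-1}\sum_i|t_i|}{1+r^2d^{-1}\sum_it_i^2}.
\end{equation}

\emph{The priors.} Let $w(u)=\frac{3}{2\pi}(\sin u/u)^4$. This is a probability density whose Fourier transform $\widehat w$ is nonnegative and supported on $[-4,4]$. Hence $w_\pm(u)=w(u)(1\pm\cos8u)$ are probability densities with the same finite second moment $\sigma^2$. Let $\mu_\pm$ be their first absolute moments. The identity $|u|=\frac2\pi\int_0^\infty(1-\cos\omega u)\,\omega^{-2}\dif\omega$ gives
\[
\mu_+-\mu_-=-\frac2\pi\int_4^{12}\frac{\widehat w(\omega-8)}{\omega^2}\,\dif\omega<0 .
\]
Put $c_1=(\mu_--\mu_+)/(4+4\sigma^2)$. Draw the $t_i$ independently, all from $w_+$ or all from $w_-$. By the law of large numbers, for large $d$ the fraction in \eqref{eq:berlower} is within $c_1$ of $\mu_\pm/(1+r^2\sigma^2)$ with probability at least $0.99$, uniformly in $r\le1$. Thus, with this probability, the BER lies in one of two intervals, according to the prior. These intervals are at distance at least $2c_1r$.

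\emph{Indistinguishability.} Observe independent Poisson counts with the $2d$ intensities above. Let $\pi_k(\alpha)=e^{-\alpha^2}\alpha^{2k}/k!$. For real $\alpha$ and $z$,
\[
\sum_k|\pi_k(\alpha+\mathrm{i}z)|=e^{2z^2}.
\]
Let $f$ be a $[0,1]$-valued function of the two counts at one point. Its mean
\[
F(u)=\sum_{k,l}f(k,l)\,\pi_k(s+\kappa u)\,\pi_l(s-\kappa u)
\]
is entire and satisfies $|F(u+\mathrm{i}z)|\le e^{4\kappa^2z^2}$. The averages of $F$ under $w_+$ and $w_-$ differ by $2\operatorname{Re}\int F(u)w(u)e^{8\mathrm{i}u}\dif u$.

We have $|w(u+\mathrm{i}z)|\le\frac{3}{2\pi}e^{4z}(u^2+z^2)^{-2}$ for $z>0$. We may therefore shift the contour to imaginary part $z=1/(2\kappa^2)\ge1$. This bounds the difference by $2e^{4\kappa^2z^2-4z}=2/d^2$. The points are independent, so the two distributions of all the counts are within total variation distance $2/d$.

\emph{Conclusion.} Since $\Lambda\ge\max\{2n,d/\log d\}$, the total count is at least $n$ with probability at least $1-4/\Lambda\ge0.99$. On this event, the first $n$ observations in a random order are i.i.d.\ from $P_t$. Suppose that an estimator has risk at most $c_1r/10$. By Markov's inequality, choosing the interval nearer to its output identifies the prior with error probability at most $0.12$ under each prior. This contradicts the total variation bound. Hence $E_n\ge c_1r/10$, where $r=\min\{1,\sqrt{d/(2n\log d)}\}$.
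\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:individual}}
\label{app:individual}

\emph{No infinite tree.} Consider the following game. In round $k$, an adversary presents a box of size $k$, and a player selects one of its labelings. The player wins once no member of $\cH$ realizes all the selections so far. A winning strategy for the adversary is an infinite NL tree. Since the player's wins occur in finite time, the Gale--Stewart theorem~\cite{gale} gives the player a winning strategy. Fix one.

For each sequence $\sigma$ of $k-1$ adversary moves, let $\cH_\sigma$ consist of the functions $f:\cX\to\cY\cup\{\star\}$ that, for every possible next box, fail to realize the player's reply. This class contains no box of size $k$. There are countably many sequences $\sigma$. Enumerate the classes as $\cH_1,\cH_2,\ldots$, with finite dimension bounds $d_j\ge1$, and set
\[
T_n=\min\left\{1,\ \inf_j\left[\hR(\cH_j)+C\sqrt{\frac{d_j}{n}}+\sqrt{\frac{\log(j+1)}{n}}\right]\right\},
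\]
with $C$ as in Theorem~\ref{thm:bound}. Apply \eqref{eq:tail} to $\cH_j$ with $t+2\log(j+1)$ in place of $t$. A union bound gives $\Pr\{\Bayes-T_n>\sqrt{t/(2n)}\}\le e^{-t}$. Hence $\EE[\Bayes-T_n]_+\le n^{-1/2}$.

Now let $P$ be well specified, and take $h_l\in\cH$ with $R(h_l)\to\Bayes$. At each $x$ of positive probability, $h_l(x)$ eventually lies in the finite set of maximizers of $\eta(\cdot|x)$. Along a diagonal subsequence it is eventually constant at each such $x$. Let $f$ be this limit, extended by $\star$ elsewhere. Then $R(f)=\Bayes$, and any finitely many values of $f$ other than $\star$ are realized by a member of $\cH$.

If $f$ belonged to no $\cH_\sigma$, the adversary could forever present boxes whose replies $f$ realizes, and the player would never win. So $f\in\cH_j$ for some $j$. Since $\hR(\cH_j)\le\hR(f)$, we conclude that $\EE[T_n-\Bayes]_+\le C_P/\sqrt n$.

\emph{An infinite tree.} Set $k_1=n_1=1$ and $p_2=1/4$. For $l\ge2$, given $p_l$, choose $n_l>n_{l-1}$ with $r_{n_l}\le p_l/20$. Then choose $k_l>k_{l-1}$ with $k_l\ge10n_l^2$, and put $p_{l+1}=\min\{p_l/2,1/(20n_l)\}$. Finally, let $p_1=1-\sum_{l\ge2}p_l$.

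Draw a uniformly random branch of the tree and independent fair bits $z_l$. The points along a branch are distinct, because a point whose label has been fixed cannot later admit two labels. Spread mass $p_l$ uniformly over the $k_l$ points of the branch's node at level $k_l$. If $z_l=0$, label these points as the branch selects. If $z_l=1$, let each label be uniform on its pair. The resulting distribution has $\Bayes=\frac12\sum_lz_lp_l$. It is well specified, since every finite part of the branch is realized in $\cH$.

Fix $l\ge2$ and take $n_l$ samples. With probability at least $0.8$, no sample comes from a level deeper than $k_l$ and no point of level $k_l$ is repeated. On this event, the observed labels at level $k_l$ are independent and uniform on their pairs for both values of $z_l$. Thus the sample is independent of $z_l$, given the other bits and the branch above level $k_l$. Flipping $z_l$ changes the BER by $p_l/2$. It follows that
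\[
\EE\min\{|T_{n_l}-\Bayes|,\ p_l/4\}\ge p_l/10,
\]
where the expectation includes the random distribution. Divide by $p_l$ and apply the reverse Fatou lemma. Some realization of the distribution then has $\EE|T_{n_l}-\Bayes|\ge p_l/20\ge r_{n_l}$ for infinitely many $l$.
\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:loglog}}
\label{app:loglog}
We use the following form of Natarajan's lemma~\cite{haussler}. A class on $w\ge d$ points, with at most $k\ge2$ labels per point and Natarajan dimension at most $d$, has at most $\sum_{i\le d}\binom wi\binom k2^i\le(ewk^2/(2d))^d$ members.

Let $Q$ be a pseudo-cube on $D\ge1$ points in a restriction of $\cH$, and let $d=\dN$, which is then at least $1$. A \emph{section} is a nonempty subset of $Q$ obtained by fixing the labels of some coordinates. The other coordinates are \emph{free}. The \emph{width} of a free coordinate is the number of labels it takes in the section. Put $q_r=2^{2^r}$. We claim that, in every section, at most $8dr$ free coordinates have width less than $q_r$.

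For $r=0$, this follows from the definition of a pseudo-cube. Assume the claim for $r$. Suppose that some section has a set $I$ of $w=8d(r+1)$ free coordinates, each of width less than $q_{r+1}=q_r^2$. As long as more than $8dr$ coordinates of $I$ are free, one of them has width at least $q_r$, and we can branch on its label. Branching $8d$ times in succession shows that the restriction of the section to $I$ has at least $q_r^{8d}$ members. Natarajan's lemma gives
\[
q_r^{8d}\le\big(4e(r+1)q_r^4\big)^d .
\]
This is false, because $q_r^4\ge16^{r+1}>4e(r+1)$. The claim follows.

For $r=1+\lfloor\log_2\log_2m\rfloor$ we have $q_r>m$. All coordinates of $Q$ then have width less than $q_r$, so $D\le8dr$.
\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:explicit}}
\label{app:explicit}
Let $a=1-\Bayes$, and let $\bar S_j$ be the mean of $S_j$ given $(X_j,Y_j)$. Hoeffding's maximal inequality gives
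\[
\EE\max_j|S_j-\bar S_j|\le\sqrt{\log(2n)/(2n)}.
\]

Let $Y$ and $Y'$ be independent draws from $\eta(\cdot|X)$, and define $\Gamma(v)=\Pr\{Y\ne Y',\ \langle Y-Y',v\rangle=0\}$. At a fixed feature, the labels that pass the check against sample $j$ form a level set of $\langle\cdot,X_j\rangle$. Applying \eqref{eq:rho} to this set and averaging over the feature gives $\bar S_j\le a+\sqrt{\Gamma(X_j)}$. Since $X_j$ is uniform, $\EE\Gamma(X_j)\le1/q$. Hence
\[
\EE\big[\max_j\bar S_j-a\big]_+\le\sqrt{n/q}\le n^{-1/2}.
\]

The class is finite, so some $x\mapsto Mx$ in it is Bayes optimal. If $Y_j=MX_j$, every sample with $Y_i=MX_i$ passes the check, and $\bar S_j\ge a$. No such $j\in[n]$ exists with probability $(1-a)^n$. Thus $\EE[a-\max_j\bar S_j]_+\le a(1-a)^n\le1/n$. These three estimates prove the first claim.

For the second claim, draw a symmetric $M$ uniformly and let $Y=MX$. Fewer than $D$ training features span a proper subspace $U$. Given the data, $M$ is uniform on a coset of the symmetric matrices that vanish on $U$. For $x\notin U$, the images of $x$ under those matrices fill $U^\perp$. So $Mx$ is uniform on at least $q$ labels. A new feature lies in $U$ with probability at most $1/q$. Every learner is therefore correct with probability at most $2/q$, on average over $M$.
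\hfill\qedsymbol

\end{document}
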